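\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pR}{p_{\mathrm R}}
\newcommand{\pT}{p_{\mathrm T}}
\newcommand{\hR}{\hat p_{\mathrm R}}
\newcommand{\hT}{\hat p_{\mathrm T}}
\newcommand{\ipsw}{\hat\tau_{\mathrm{IPSW}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Reweighting an RCT with many strata:\\ exact minimax risk and the role of the target sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomized trial of size $n$ can be generalized to a target population, observed through $m$ covariate records, by Inverse Propensity of Sampling Weighting (IPSW). For categorical covariates, Colnet, Josse, Varoquaux and Scornet bounded the risk of IPSW for all $n$ and $m$. Their bound is informative only when every stratum is likely to appear in the trial. In this work we drop that requirement and determine the smallest achievable risk. With $d$ strata, bounded outcomes and weights bounded by $\kappa$, the minimax risk is of order
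$1/m+\kappa/n+\{\kappa d/(n\log\min(d,m))\}^2$, truncated at one. We also find the rate under a moment condition on the weights. A corrected IPSW attains these rates, and IPSW does not. When the last term dominates, we identify the leading constant, which changes with $\rho=m\kappa/n$. The root minimax risk is equivalent to $c\,\kappa d/\{n\log(d\min(1,\rho))\}$, with $c=\pi/8$ if $\rho\to0$ and $c=\max_\theta\theta^2/(4\cosh\theta)\approx0.266$ if $\rho\to\infty$. For intermediate $\rho$, these two constants give upper and lower bounds.

\medskip\noindent
\textit{Keywords:} Average treatment effect; Transportability; IPSW; Empty strata; Minimax risk.
\end{abstract}

\section{Introduction}

\paragraph{Motivation}
The participants of a Randomized Controlled Trial (RCT) often differ from the population in which the treatment will be used. When covariates are also recorded on a sample from that population, one can estimate the effect in each stratum of the trial and average these estimates with the target frequencies. This is the IPSW estimator. Colnet et al.\ \cite{colnet} computed its bias and variance and bounded its quadratic risk in terms of both sample sizes.

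Identification requires adjusting on all shifted effect modifiers, and the number of strata grows exponentially with the number of covariates. Many strata are then absent from the trial. The conclusion of \cite{colnet} points to this situation as a limit of the method. How many strata can be afforded? Can another estimator do better than IPSW? Does a larger target sample help with strata that the trial has missed? We answer these questions with matching upper and lower bounds.

\paragraph{Outline}
Section~\ref{sec:setting} presents the idea on a small example and reviews earlier work. Section~\ref{sec:notations} defines the model and the estimators. The results are in Section~\ref{sec:results}, and Section~\ref{sec:conclusion} discusses what remains open. All proofs are in the appendix.

\section{Problem setting}\label{sec:setting}

\subsection{Toy example}

Take a trial of $1000$ individuals with ten independent, balanced binary covariates. Each of the $1024$ strata is empty with probability close to $0.38$. IPSW assigns a null effect to empty strata, so its expectation is about $62\%$ of the target effect, whatever the size of the target sample.

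More generally, a stratum with expected trial count $\lambda$ loses a fraction close to $e^{-\lambda}$ of its contribution. If we double the weight of the strata seen exactly once, this fraction becomes $(1-\lambda)e^{-\lambda}$. By also modifying the weights of strata seen twice, three times, and so on, one can make the fraction small for all but very small $\lambda$. The required weights are large and oscillate. They amplify the noise of the trial and also that of the target frequencies. Both samples therefore limit how much bias can be removed.

\subsection{Related work}

\paragraph{Theoretical results on IPSW}
Theorem~3 of \cite{colnet} bounds the risk of IPSW by terms in $1/n$, $1/m$ and $1/(nm)$, plus a remainder that is exponentially small in $n\min_x\pR(x)$, where $\pR$ is the covariate distribution of the trial. Their Theorem~4 does the same when the allocation probability is estimated in each stratum. A single rare stratum is enough to keep this remainder from vanishing, and no minimax lower bound is given. Minimax bounds for transported effects under smoothness assumptions can be found in \cite{zengtransport}.

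\paragraph{Link with off-policy evaluation and discrete confounding}
When the target distribution is known, the problem is essentially off-policy evaluation in a multi-armed bandit. The plug-in estimator is analyzed by Li et al.\ \cite{li} and Ma et al.\ \cite{ma}. Given a known lower bound on $\min_x\pR(x)$, the latter authors reduce its bias with count-dependent weights built from Chebyshev polynomials, following Wu and Yang \cite{wuyang}. Our use of count-dependent weights comes from these two works. For a single observational study with $d$ strata and a fixed two-sided overlap condition, Zeng et al.\ \cite{zeng} prove a lower bound of order $1/n+d^2/(n\log n)^2$, and Tan and Syrgkanis \cite{tan} report a matching estimator. These results do not involve a separate, finite target sample and do not identify leading constants.

\paragraph{Tools}
The pairing of approximation theory with two hard-to-distinguish priors goes back to Lepski et al.\ \cite{lepski}. Cai and Low \cite{cailow} used it to obtain an exact constant in a Gaussian model. Polyanskiy and Wu \cite{pw} study the underlying duality, with complex-analytic bounds for Poisson mixtures. Our extremal functions and interpolation formulas are of a classical kind in the theory of entire functions of exponential type \cite{boas}; we prove the versions we need.

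\paragraph{Contributions}
Theorem~\ref{thm:rate} gives the minimax rate jointly in $n$, $m$, $d$ and the size of the weights, with no condition on $\min_x\pR(x)$. It shows that the logarithmic gain over IPSW is capped by the size of the target sample. Theorem~\ref{thm:exact} gives the exact asymptotic risk for bounded weights, on both sides of a transition at $m\asymp n/\kappa$. To our knowledge, neither result was known.

\section{Notations and assumptions for causal identifiability}\label{sec:notations}

\subsection{Notations}

The covariate $X$ takes values in a set $\mathbb X$ of $d$ strata. The trial provides $n$ iid triples $(X_i,A_i,Y_i)$, with covariate distribution $\pR$. An independent sample provides $m$ iid covariates with distribution $\pT$. The empirical distributions are $\hR$ and $\hT$, and expectations in the two populations are $\E_{\mathrm R}$ and $\E_{\mathrm T}$. The potential outcomes $Y^{(0)},Y^{(1)}$ are square integrable, and the estimand is $\tau=\E_{\mathrm T}[Y^{(1)}-Y^{(0)}]$. The allocation probability is denoted $q$, so that $\pi$ keeps its usual meaning. We write $\sinc u=\sin(u)/u$.

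\subsection{Identification assumptions}

The following assumptions are those of \cite{colnet} and hold throughout.

\begin{assumption}[Bernoulli trial]
In the trial, $Y=Y^{(A)}$, and $A$ is a Bernoulli variable with known parameter $q\in(0,1)$, independent of $(X,Y^{(0)},Y^{(1)})$.
\end{assumption}

\begin{assumption}[Transportability]
The conditional effect $\tau(x)=\E[Y^{(1)}-Y^{(0)}\mid X=x]$ is the same in both populations.
\end{assumption}

\begin{assumption}[Support inclusion]
If $\pT(x)>0$, then $\pR(x)>0$.
\end{assumption}

Strata with $\pR(x)=0$ are left out of all sums. We set $w(x)=\pT(x)/\pR(x)$ and $\lambda_x=n\pR(x)$.

\begin{definition}[Model and minimax risk]
Let $d\ge2$, $\kappa\ge2$ and $\gamma\in[1,\infty]$. The model $\mathcal P=\mathcal P(d,\kappa,\gamma)$ contains all pairs of populations with potential outcomes in $[0,1]$ such that
\[
\big(\E_{\mathrm T}[w(X)^\gamma]\big)^{1/\gamma}\le\kappa,
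\]
where the left-hand side is $\max_xw(x)$ for $\gamma=\infty$. Its minimax risk is
$R^*=\inf_{\hat\tau}\sup_{\mathcal P}\E[(\hat\tau-\tau)^2]$.
We write $\alpha=\gamma/(1+\gamma)\in[1/2,1]$, with $\alpha=1$ for $\gamma=\infty$.
\end{definition}

For $\gamma=1$ the constraint is $\E_{\mathrm R}[w^2]\le\kappa$. This is the moment that controls the asymptotic variance $V_{so}$ in \cite{colnet}. By Jensen's inequality, allowing randomized estimators does not change $R^*$.

\subsection{Estimators}

Let $W_i=A_iY_i/q-(1-A_i)Y_i/(1-q)$, so that $\E_{\mathrm R}[W\mid X=x]=\tau(x)$, and put $S(x)=\E_{\mathrm R}[W^2\mid X=x]$. Let $N_x$ be the number of trial units in stratum $x$ and $\bar W_x$ the average of their $W_i$, with $\bar W_x=0$ if $N_x=0$.

\begin{definition}[IPSW]
$\ipsw=\sum_x\hT(x)\bar W_x$.
\end{definition}

The correction is specified by the fraction of the effect that it leaves out, as a function of the expected count.

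\begin{definition}[Profile]
A profile of size $M$ is an entire function $f$, real on $\mathbb R$, such that $f(0)=1$ and
\begin{equation}\label{eq:growth}
|f(z)|\le Me^{|z|-\re z}\qquad\text{for all }z\in\mathbb C.
\end{equation}
For any entire function $f$, we set $b_j(f)=\sum_{i=0}^j\binom ji f^{(i)}(0)$.
\end{definition}

\begin{definition}[Corrected IPSW]\label{def:corrected}
Given profiles $f_x$ of sizes $M_x$, a damping factor $r\in(0,1)$ and a centering weight $\omega\ge0$, let $a_x(j)=r^jb_j(f_x)$ and
\[
\hat\tau_{\mathrm c}=\sum_{x:\,N_x\ge1}\Big[\hT(x)\{1-a_x(N_x)\}+\omega\,\hR(x)\,a_x(N_x-1)\Big]\bar W_x .
\]
We also write $F_x(\lambda)=e^{-(1-r)\lambda}f_x(r\lambda)$.
\end{definition}

The coefficients $a_x(j)$ tend to zero geometrically, so well-populated strata are treated almost as in IPSW.

\section{Theoretical results}\label{sec:results}

The symbol $\asymp$ means that the ratio of the two sides lies between positive constants that depend only on $q$.

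\subsection{Bias and variance in the finite-sample regime}

We first record the worst-case risk of IPSW, as a benchmark.

\begin{proposition}[Properties of IPSW]\label{prop:ipsw}
For all $n,m\ge1$,
\begin{equation}\label{eq:varipsw}
\Var[\ipsw]\le\frac{\E_{\mathrm T}[S(X)]}{m}+\frac{4\,\E_{\mathrm R}[w(X)^2S(X)]}{n+1}.
\end{equation}
Moreover,
\[
\sup_{\mathcal P}\E[(\ipsw-\tau)^2]\asymp\min\Big\{1,\ \frac1m+\frac\kappa n+\Big(\frac{\kappa d}{n}\Big)^{2\alpha}\Big\}.
\]
The lower bound also holds for the version of IPSW that estimates $q$ in each stratum.
\end{proposition}

See Appendix~\ref{app:ipsw} for the proof, and \cite{li,ma,zeng} for related bounds on plug-in estimators. The next result holds for each distribution and needs neither bounded outcomes nor a condition on the weights.

\begin{proposition}[Properties of the corrected IPSW]\label{prop:corrected}
There are constants $C,c>0$, depending only on $r$, such that for all $n,m\ge1$,
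\[
\big(\E[(\hat\tau_{\mathrm c}-\tau)^2]\big)^{1/2}\le
\Big|\sum_x\{\pT(x)-\omega\pR(x)\}\,\tau(x)F_x(\lambda_x)\Big|+\Var[\ipsw]^{1/2}+C\,\Omega^{1/2},
\]
where
\[
\Omega=\sum_xM_x^2S(x)\Big(\pT(x)^2+\frac{\pT(x)}m+\frac{\omega^2}{n^2}\Big)e^{-c\lambda_x}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:corrected}. In the bias, $F_x(\lambda_x)$ replaces the probability that stratum $x$ is empty. The cost is $\Omega$, to which only rare strata contribute appreciably.

\subsection{Minimax rate for all sample sizes}

\begin{theorem}[Minimax rate]\label{thm:rate}
Let $\ell=1+\log\min(d,m)$. For all $n,m\ge1$, $d\ge2$, $\kappa\ge2$ and $\gamma\in[1,\infty]$,
\[
R^*\asymp\min\Big\{1,\ \frac1m+\frac\kappa n+\Big(\frac{\kappa d}{n\ell}\Big)^{2\alpha}\Big\}.
\]
The upper bound is attained by $\hat\tau_{\mathrm c}$, clipped to $[-1,1]$, with $r=1/2$, $\omega=0$ and $f_x(z)=\sinc^2(\sqrt{\ell z}/2)$ for all $x$. This estimator depends on neither $\kappa$ nor $\gamma$.
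\end{theorem}

The proof is in Appendix~\ref{app:rate}. The correction has no asymptotic cost in the setting of \cite{colnet}: for a fixed distribution, the first and third terms in Proposition~\ref{prop:corrected} are exponentially small in $n$.

\begin{corollary}[Consistency]\label{cor:consistency}
A uniformly consistent estimator over $\mathcal P$ exists if and only if $m\to\infty$ and $\kappa d=o(n\ell)$. IPSW is uniformly consistent if and only if $m\to\infty$ and $\kappa d=o(n)$.
\end{corollary}

This follows from Theorem~\ref{thm:rate} and Proposition~\ref{prop:ipsw}, since $\ell\le d$. In the bounds of \cite{colnet}, the target sample affects only the variance. Here it also determines how many strata can be handled: consistency requires $\log m\gg\kappa d/n$.

\subsection{Exact minimax risk and the two asymptotic regimes}

We now take bounded weights ($\gamma=\infty$) and define
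\[
\rho=\frac{m\kappa}{n},\qquad L=\log\{d\min(1,\rho)\},\qquad\Delta=\frac{\kappa d}{nL}.
\]
The number $\rho$ is the largest possible ratio between the expected target count and the expected trial count of a stratum. Let
\[
c_0=\frac\pi8\approx0.393,\qquad c_\infty=\max_{\theta>0}\frac{\theta^2}{4\cosh\theta}\approx0.266 .
\]

\begin{theorem}[Exact minimax risk]\label{thm:exact}
Let $\gamma=\infty$ and fix $q$. Consider any sequence of parameters $(n,m,d,\kappa)$ with
\begin{equation}\label{eq:regime}
L\to\infty,\qquad\Delta\to0,\qquad\frac1m+\frac\kappa n=o(\Delta^2).
\end{equation}
\begin{itemize}
\item[(i)] If $\rho\to0$, then $R^*=(c_0^2+o(1))\Delta^2$.
\item[(ii)] If $\rho\to\infty$, then $R^*=(c_\infty^2+o(1))\Delta^2$.
\item[(iii)] In all cases, $(c_\infty^2-o(1))\Delta^2\le R^*\le(c_0^2+o(1))\Delta^2$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:exact}. Condition \eqref{eq:regime} describes the range in which estimation is possible and rare strata are the main source of error. For example, let $d=n$ and fix $\kappa$, so that IPSW is not uniformly consistent. Then $\sqrt{R^*}\sim\pi\kappa/(4\log n)$ if $m\sim\sqrt n$, and $\sqrt{R^*}\sim c_\infty\kappa/\log n$ if $m/n\to\infty$. The constants do not depend on $q$.

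The two regimes use different estimators, both of which require $\kappa$. When $\rho\to0$, the target sample cannot tell where the weight of a rare stratum lies in $[0,\kappa]$. It is then optimal to center the weights at $\omega=\kappa/2$ and to use a single profile. When $\rho\to\infty$, a negligible part of the target sample suffices to adapt the profile of each stratum to its target probability. This holds however slowly $\rho$ grows.

\section{Conclusion and future work}\label{sec:conclusion}

The risk of generalizing a trial can be controlled without a lower bound on the stratum probabilities. What matters is the number of strata, the size of the weights and both sample sizes. A count-dependent correction of IPSW attains the minimax rate, and suitable versions attain the exact constant when $m$ is much smaller or much larger than $n/\kappa$.

\paragraph{How many covariates to include?}
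Take $m\ge n$ and fix $\kappa$. With bounded weights, IPSW keeps a worst-case risk of order $1/n$ up to $d$ of order $\sqrt n$. The corrected estimator keeps it up to $\sqrt n\log n$, and no estimator goes further. If only $\E_{\mathrm R}[w^2]$ is bounded, the rate $1/n$ is lost as soon as $d\to\infty$, although $V_{so}$ stays bounded. Asymptotic variance alone is thus an incomplete guide to choosing an adjustment set.

\paragraph{Future work}
We have not found the exact constant when $\rho$ has a finite positive limit. There, Theorem~\ref{thm:exact} determines $\sqrt{R^*}$ within a factor $c_0/c_\infty<1.48$. Exact constants for $\gamma<\infty$ are also open. The gains over IPSW are logarithmic, and we have not assessed them at practical sample sizes.

\appendix
\begin{center}{\Large APPENDIX}\end{center}

\section{Main proofs}

The positive constants $C,c$ may change from line to line. They may depend on $q$, $r$ and auxiliary parameters that are declared fixed, but never on $n,m,d,\kappa,\gamma$ or the distribution. Powers of $\lambda_x$ are absorbed into $e^{-c\lambda_x}$ by decreasing $c$. We write $P_j(\lambda)=e^{-\lambda}\lambda^j/j!$. The lower bounds use the lemmas of Appendix~\ref{app:priors}.

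\subsection{Preliminaries}

The identity $2(\im\sqrt z)^2=|z|-\re z$ gives, for $\sigma>0$ and real $t$,
\begin{equation}\label{eq:sqrt}
\sigma|\im\sqrt z|\le\frac{\sigma^2}8+|z|-\re z,\qquad
|\im\sqrt{z+t}|\le|\im\sqrt z|+\sqrt{|t|}.
\end{equation}
In particular, $|f(z)|\le Ce^{\sigma|\im\sqrt z|}$ implies \eqref{eq:growth} with $M=Ce^{\sigma^2/8}$. We also use that $|\cos u|$ and $|\sinc u|$ are at most $\cosh(\im u)$, and that an even entire function of $\sqrt z$ is entire in $z$.

\begin{lemma}\label{lem:coef}
If an entire function $f$ satisfies \eqref{eq:growth}, then $\sum_jP_j(\lambda)b_j(f)=f(\lambda)$ and $|b_j(f)|\le eM\sqrt{j+1}$.
\end{lemma}

\begin{proof}
By Leibniz's rule, $e^zf(z)=\sum_jb_j(f)z^j/j!$, which is the first claim. For $j\ge1$, Cauchy's estimate on $|z|=j$ gives $|b_j(f)|\le Mj!\,e^jj^{-j}\le eM\sqrt j$. Finally $|b_0(f)|\le M$.
\end{proof}

\begin{lemma}\label{lem:holder}
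In $\mathcal P(d,\kappa,\gamma)$, we have $S\le1/\{q(1-q)\}$ and $\E_{\mathrm R}[w^2]\le\kappa$. For all $t>0$ and fixed $c>0$,
\[
\sum_x\pT(x)\min\Big(1,\frac t{\lambda_x}\Big)\le\Big(\frac{\kappa dt}n\Big)^\alpha,
\qquad
\sum_x\pT(x)^2e^{-c\lambda_x}\le\frac Cd\Big(\frac{\kappa d}n\Big)^{2\alpha}.
\]
\end{lemma}

\begin{proof}
We have $S\le1/q+1/(1-q)$, and $\E_{\mathrm R}[w^2]=\E_{\mathrm T}[w]\le\kappa$ by Jensen's inequality. Let $z_x=\pT(x)\{w(x)/\kappa\}^\gamma$ if $\gamma<\infty$, and $z_x=1/d$ otherwise. Then $\sum_xz_x\le1$ and $\pT(x)\le z_x^{1-\alpha}(\kappa\lambda_x/n)^\alpha$. The first sum is bounded by H\"older's inequality, using $\min(1,t/\lambda)^{1/\alpha}\le t/\lambda$. The second is at most $C(\kappa/n)^{2\alpha}\sum_xz_x^{2-2\alpha}$, and $\sum_xz_x^{2-2\alpha}\le d^{2\alpha-1}$ by concavity.
\end{proof}

\begin{lemma}\label{lem:parametric}
$R^*\ge c\min(1,1/m+\kappa/n)$.
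\end{lemma}

\begin{proof}
By Le Cam's two-point bound, if two data distributions have Kullback--Leibler divergence at most $C$, the minimax risk is at least a constant times the squared difference of their values of $\tau$. We apply it twice, with two strata.

First take $\pR=(1/2,1/2)$, deterministic effects $1$ and $0$, and $\pT(1)=1/2\pm1/(4\sqrt m)$. Then $w\le2$, the divergence is bounded, and $R^*\ge c/m$.

Next take $\pT=(1,0)$ and $\pR(1)=p=\max\{1/\kappa,1/(2n)\}$, so that $w\le\kappa$. In stratum $1$, let $Y^{(1)}$ be Bernoulli with mean $1/2\pm1/(8\sqrt{np})$. All other outcomes are zero. The divergence is again bounded, so $R^*\ge c/(np)=c\min(\kappa/n,2)$.
\end{proof}

We use the Efron--Stein inequality in the following form. If $G$ is a symmetric function of the $n$ trial observations and $G'$ is any function of the first $n-1$, then $\Var[G]\le n\E[(G-G')^2]$. Primes on $N_x$ and $\bar W_x$ refer to the first $n-1$ observations.

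\subsection{Proof of Proposition~\ref{prop:ipsw}}\label{app:ipsw}

\textbf{Variance.}
Given the trial, $\ipsw$ is an average of $m$ iid variables. Since $\E[\bar W_x^2\mid N_x]\le S(x)$,
\[
\Var[\ipsw]\le\frac{\E_{\mathrm T}[S]}m+\Var\Big[\sum_x\pT(x)\bar W_x\Big].
\]
On $\{X_n=x\}$, the last observation changes the sum by $\pT(x)(W_n-\bar W'_x)/(N'_x+1)$. Given $X_n=x$ and $N'_x$, the second moment of $W_n-\bar W'_x$ is at most $2S(x)$. As $N'_x\sim\Bin(n-1,\pR(x))$,
\[
\E\frac1{(N'_x+1)^2}\le\E\frac2{(N'_x+1)(N'_x+2)}\le\frac2{n(n+1)\pR(x)^2}.
\]
The Efron--Stein inequality gives \eqref{eq:varipsw}.

\medskip\noindent\textbf{Upper bound on the risk.}
The bias is $-\sum_x\pT(x)\tau(x)(1-\pR(x))^n$, as in \cite{colnet}. Since $(1-\pR(x))^n\le\min(1,1/\lambda_x)$, Lemma~\ref{lem:holder} bounds its absolute value by $(\kappa d/n)^\alpha$. The same lemma and \eqref{eq:varipsw} give
\begin{equation}\label{eq:varclass}
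\sup_{\mathcal P}\Var[\ipsw]\le C(1/m+\kappa/n).
\end{equation}
The risk is also bounded by a constant, because $|\ipsw|\le1/\min(q,1-q)$.

\medskip\noindent\textbf{Lower bound on the risk.}
By Lemma~\ref{lem:parametric}, it suffices to consider $n\ge2\kappa$ and to exhibit a large bias. Let $k=\min(d-1,\lfloor n/(2\kappa)\rfloor)$, $y=\kappa k/n$ and $\mu=(y/4)^\alpha$. Note that $y\ge\frac14\min(1,\kappa d/n)$. Take $k$ strata with $\pR=1/n$, $\pT=\mu/k$ and $(Y^{(1)},Y^{(0)})=(1,0)$. Put the remaining mass in one stratum with zero outcomes; its weight is at most $4/3$. By Minkowski's inequality and $1+1/\gamma=1/\alpha$,
\[
(\E_{\mathrm T}[w^\gamma])^{1/\gamma}\le\frac43+\frac{\mu\kappa}y\,\mu^{1/\gamma}=\frac43+\frac\kappa4\le\kappa .
\]
For both versions of IPSW, the estimate in each of the $k$ strata is at most $\mathbf 1\{N_x\ge1\}$. The absolute bias is therefore at least $\mu(1-1/n)^n\ge\mu/4$. \qed

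\subsection{Proof of Proposition~\ref{prop:corrected}}\label{app:corrected}

Here constants depend only on $r$. Let $\zeta=\sqrt r$. Lemma~\ref{lem:coef} gives
\begin{equation}\label{eq:a}
(j+1)|a_x(j)|\le CM_x\zeta^j,\qquad\sum_jP_j(\lambda)a_x(j)=F_x(\lambda).
\end{equation}

\noindent\textbf{Bias.}
Since $a_x(0)=1$ and $\E[N_xa_x(N_x-1)]=\lambda_x\E[a_x(N'_x)]$,
\[
\E[\hat\tau_{\mathrm c}]-\tau=-\sum_x\tau(x)\big\{\pT(x)\E[a_x(N_x)]-\omega\pR(x)\E[a_x(N'_x)]\big\}.
\]
We compare binomial and Poisson laws in the norm $\|\nu\|=\sum_j\zeta^j|\nu(j)|$, which is submultiplicative under convolution. Both $\Bin(1,p)$ and $\Poi(p)$ have norm at most $e^{-(1-\zeta)p}$, and their difference has norm at most $2p^2$. The difference between $\Poi(p)$ and the point mass at zero has norm at most $2p$. Replacing the convolution factors one at a time gives, for $n'\in\{n-1,n\}$,
\[
\|\Bin(n',p)-\Poi(np)\|\le(2np^2+2p)e^{-(1-\zeta)(n-2)p}\le Cp\,e^{-cnp}.
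\]
By \eqref{eq:a}, replacing both expectations by $F_x(\lambda_x)$ changes the bias by at most
\[
C\sum_x\pR(x)\cdot M_x|\tau(x)|\{\pT(x)+\omega\lambda_x/n\}e^{-c\lambda_x}\le C\Omega^{1/2}.
\]
The last step uses the Cauchy--Schwarz inequality, $\sum_x\pR(x)^2\le1$ and $\tau(x)^2\le S(x)$.

\medskip\noindent\textbf{Variance.}
Let $D=\hat\tau_{\mathrm c}-\ipsw$. The expectation of its variance given the trial is at most
\[
\frac1m\sum_x\pT(x)\E[a_x(N_x)^2\bar W_x^2]\le\frac Cm\sum_x\pT(x)M_x^2S(x)\E[\zeta^{2N_x}]\le C\Omega .
\]
Its mean given the trial is $G=\sum_xt_x(N_x)\bar W_x$, where $t_x(0)=0$ and, for $j\ge1$,
\[
t_x(j)=-\pT(x)a_x(j)+\frac\omega n\,j\,a_x(j-1),\qquad
|t_x(j)|\le CM_x\Big(\pT(x)+\frac\omega n\Big)\zeta^j .
\]
Take $G'=\sum_xt_x(N'_x)\bar W'_x$. On $\{X_n=x\}$, the sums $G$ and $G'$ differ only in the term of index $x$. We bound the old and new terms separately and use $\E[\zeta^{2N'_x}]\le Ce^{-c\lambda_x}$. The Efron--Stein inequality gives
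\[
\Var[G]\le C\sum_x\lambda_xM_x^2S(x)\Big(\pT(x)+\frac\omega n\Big)^2e^{-c\lambda_x}\le C\Omega .
\]
Hence $\Var[D]\le C\Omega$, and the triangle inequality in $L^2$ concludes. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

Write $\varepsilon=\{\kappa d/(n\ell)\}^\alpha$, so that $(\kappa d/n)^\alpha\le\ell\varepsilon$.

\medskip\noindent\textbf{Upper bound.}
By \eqref{eq:sqrt}, the profile has size $M=e^{\ell/8}$. Also $|F_x(\lambda)|\le\min\{1,8/(\ell\lambda)\}$. By Lemma~\ref{lem:holder}, the first term in Proposition~\ref{prop:corrected} is at most $8\varepsilon$, and
\[
\Omega\le Ce^{\ell/4}\Big(\frac{\ell^2\varepsilon^2}d+\frac{\ell\varepsilon}m\Big)
\le C\Big(\frac{e^{\ell/4}\ell^2}d\,\varepsilon^2+\varepsilon^2+\frac{e^{\ell/2}\ell^2}{m^2}\Big)
\le C\Big(\varepsilon^2+\frac1m\Big),
\]
because $e^{\ell/2}\ell^2\le C\min(d,m)$. With \eqref{eq:varclass}, the risk is at most $C(1/m+\kappa/n+\varepsilon^2)$. Clipping does not increase the risk and makes it at most $4$.

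\medskip\noindent\textbf{Lower bound.}
Suppose that the ratio of $R^*$ to the claimed rate tends to zero along some sequence of parameters. Lemma~\ref{lem:parametric} forces $1/m+\kappa/n=o(\min(1,\varepsilon^2))$. As $\min(1,\varepsilon^2)\le\kappa d/n$, the quantities $m$, $n/\kappa$, $d$ and $\ell$ all tend to infinity. We obtain a contradiction by showing that $R^*\ge c\min(1,\varepsilon^2)$ eventually.

Take $(\Lambda,s)$ from Lemma~\ref{lem:prior} with $J=1$, $\theta=1$, $\eta=1/20$ and $\sigma^2=8\ell$. Thus $\Lambda\ge\sigma^{-2}$ and $\E[\Lambda]\le C_0\sigma^{-2}$ for a numerical constant $C_0\ge1$. Set
\[
k=\min\Big(d-1,\Big\lfloor\frac{n\sigma^2}{20C_0\kappa}\Big\rfloor\Big),\qquad
y=\frac{\kappa k}{n\sigma^2},\qquad\mu=\Big(\frac y{12}\Big)^\alpha .
\]
Then $k\to\infty$ and $c\min(1,\varepsilon)\le\mu\le1$. We apply Lemma~\ref{lem:reduction} with $\Lambda_0=2n$ and the masked version (Lemma~\ref{lem:mask}) of the mark $(\Lambda,2m\mu/k,s)$. The second coordinate of this mark is constant, so Lemmas~\ref{lem:mask} and~\ref{lem:prior} give
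\[
k\chi\le Ck(1-e^{-2m\mu/k})e^{-1.4\ell}\le C\min(d,m)e^{-1.4\ell}\to0 .
\]

By Markov's inequality, $\sum_{i=1}^k\Lambda_i\le n$ with probability at least $39/40$. On this event $w(0)\le3/2$, and for $i\ge1$ we have $\pR(i)\ge1/(3n\sigma^2)$ and $\pT(i)\le\mu/k$. Hence
\[
(\E_{\mathrm T}[w^\gamma])^{1/\gamma}\le\frac32+\frac{3\mu\kappa}y\,\mu^{1/\gamma}=\frac32+\frac\kappa4\le\kappa .
\]
Since $\E[s]/2\to1/(2\cosh1)>1/4$, the signs of the active strata sum to at least $k/4$ with probability tending to one. The total target intensity is at most $4m$, so in that case $\tau(P^+)\ge\mu/8$. Lemma~\ref{lem:reduction} yields $R^*\ge(\mu/8)^2(9/10-o(1))$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Fix $\eta\in(0,1/10)$. In each step we take the limit along the sequence and then let $\eta\to0$. By \eqref{eq:regime} and \eqref{eq:varclass}, $n,m\to\infty$ and $\Var[\ipsw]=o(\Delta^2)$ uniformly over $\mathcal P$. Since $\pT(x)\le\kappa\lambda_x/n$,
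\begin{equation}\label{eq:omega}
\sum_x(1+\lambda_x)\Big(\pT(x)^2+\frac{\pT(x)}m+\frac{\kappa^2}{n^2}\Big)e^{-c\lambda_x}
\le Cd\,\frac{\kappa^2}{n^2}\Big(1+\frac1\rho\Big)\le C\Delta^2L^2e^{-L}.
\end{equation}

\subsubsection{Upper bound $c_0$, for any $\rho$}

Take $r=1-\eta$, $\omega=\kappa/2$, $\sigma^2=4(1-\eta)L$ and, in all strata,
\[
f(z)=-\frac{\pi\cos\sqrt{\sigma^2z+\pi^2/4}}{\sigma^2z}.
\]
This function is entire and $f(0)=1$. By \eqref{eq:sqrt}, $|f(z)|\le Ce^{\sigma|\im\sqrt z|}$ for $|\sigma^2z|\ge1$, and the maximum principle extends the bound to all $z$. So $f$ is a profile with $M^2=Ce^{(1-\eta)L}$, and \eqref{eq:omega} gives $\Omega=o(\Delta^2)$.

As $0\le w\le\kappa$, we have $|\pT(x)-\omega\pR(x)|\le\kappa\lambda_x/(2n)$. Also $\lambda|F_x(\lambda)|\le\pi/(r\sigma^2)$. The first term in Proposition~\ref{prop:corrected} is therefore at most
\[
\frac{\pi\kappa d}{2nr\sigma^2}=\frac{c_0\Delta}{(1-\eta)^2}.
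\]
This proves $\limsup\sqrt{R^*}/\Delta\le c_0$.

\subsubsection{Upper bound $c_\infty$, when $\rho\to\infty$}

\textbf{A function of two variables.}
For real $b$ and $B>0$, let
\[
g_b(u)=\sinc^4(\eta u)\,\frac{\cos\sqrt{u^2-b^2}}{\cosh b},\qquad
\varphi_B(v)=\frac B{2\pi}\sinc^2\frac{Bv}2,\qquad
\Psi(u,v)=\int_{\mathbb R}\varphi_B(v-b)g_b(u)\,db .
\]
We have $g_b(0)=1$. By \eqref{eq:sqrt},
\[
|\cos\sqrt{u^2-b^2}|\le\cosh(|\im u|+|b|)\le e^{|\im u|}\cosh b .
\]
The Fej\'er kernel $\varphi_B$ is a probability density on $\mathbb R$, and Plancherel's formula gives $\int|\varphi_B(v-b)|\,db\le e^{B|\im v|}$ for complex $v$. The integral defining $\Psi$ converges locally uniformly. Thus $\Psi$ is entire, even in each variable, and
\begin{equation}\label{eq:psigrowth}
\Psi(0,v)=1,\qquad|\Psi(u,v)|\le e^{(1+4\eta)|\im u|+B|\im v|}.
\end{equation}

We claim that, for $B$ large enough depending only on $\eta$,
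\begin{equation}\label{eq:psi}
v^2|\Psi(u,v)|\le4c_\infty+\eta\qquad\text{whenever }0\le v\le u .
\end{equation}
If $v\ge\eta^{-2}$, the left-hand side is at most $v^2(\eta u)^{-4}\le1<4c_\infty$. If $v\le\eta^{-2}$, we use
\[
|g_b(u)|\le G(b,v):=\frac{\cosh\sqrt{(b^2-v^2)_+}}{\cosh b}.
\]
The function $G$ is continuous and bounded by $1$. As $B\to\infty$, the integral $\int\varphi_B(v-b)G(b,v)\,db$ therefore converges to $G(v,v)=1/\cosh v$, uniformly on $[0,\eta^{-2}]$. Since $v^2/\cosh v\le4c_\infty$, the claim follows. Fix such a $B$.

\medskip\noindent\textbf{The estimator.}
Set $r=1-\eta$, $\omega=0$, $\sigma^2=4L/(1+6\eta)^2$, $\rho_0=B^2/\eta^2$, and
\[
\Phi(z,z')=\Psi\big(\sigma\sqrt z,\ \sigma\sqrt{rz'/\rho_0}\big).
\]
By \eqref{eq:psigrowth}, \eqref{eq:sqrt} and $(1+4\eta)^2+\eta^2\le(1+5\eta)^2$,
\[
|\Phi(z,z')|\le Me^{|z|-\re z}e^{|z'|-\re z'},\qquad M^2=e^{L(1+5\eta)^2/(1+6\eta)^2}.
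\]

Let $m_0=\rho_0n/\kappa$, which is $o(m)$. Reserve $\lfloor m/2\rfloor$ target observations and compute $\hT$ from the others. Draw an independent $\Poi(m_0)$ number of reserved observations, and let $K_x$ count those in stratum $x$. If the reserve is too small, return $0$. By Chebyshev's inequality, this adds $O(1/m)=o(\Delta^2)$ to the risk of the procedure with an unlimited reserve, which we now analyze. The $K_x$ are then independent $\Poi(m_0\pT(x))$ variables, independent of the other data.

We use $\hat\tau_{\mathrm c}$ with the random profiles
\[
f_x(z)=b_{K_x}\big(\Phi(z,\cdot)\big).
\]
Since $\Phi(0,\cdot)=1$, we have $f_x(0)=1$. Lemma~\ref{lem:coef}, applied in the second variable, shows that $f_x$ is a profile of size $M_x=eM\sqrt{K_x+1}$ and that $\E[f_x(z)]=\Phi(z,m_0\pT(x))$. As $m_0\pT(x)\le\rho_0\lambda_x$, we have $\E[M_x^2]\le CM^2(1+\lambda_x)$.

\medskip\noindent\textbf{Quadratic risk.}
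Apply Proposition~\ref{prop:corrected} given the $K_x$, with $\lceil m/2\rceil$ in place of $m$. By \eqref{eq:omega}, $\E[\Omega]=o(\Delta^2)$. It remains to bound the $L^2$ norm of
\[
H=\sum_x\pT(x)\tau(x)F_x(\lambda_x).
\]
Its terms are independent and $|F_x(\lambda)|\le M_xe^{-\eta\lambda}$, so \eqref{eq:omega} also gives $\Var[H]=o(\Delta^2)$. Let $u_x=\sigma\sqrt{r\lambda_x}$ and $v_x=\sigma\sqrt{rn\pT(x)/\kappa}$. The constraint $w\le\kappa$ means that $v_x\le u_x$. By \eqref{eq:psi},
\[
|\E[H]|\le\frac\kappa{nr\sigma^2}\sum_xv_x^2|\Psi(u_x,v_x)|
\le\Big(c_\infty+\frac\eta4\Big)\frac{(1+6\eta)^2}{1-\eta}\,\Delta .
\]
All these bounds are uniform over $\mathcal P$. Hence $\limsup\sqrt{R^*}/\Delta\le c_\infty$.

\subsubsection{Lower bounds}

We apply Lemma~\ref{lem:reduction} with $k=d-1$ and $\Lambda_0=(1+\eta)n$. Put
\[
\sigma^2=\frac{4L}{1-7\eta},\qquad\rho'=\frac{2\rho}{1+2\eta}.
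\]
The right-hand side of \eqref{eq:match} is then at most $Ce^{-(1+\eta)L}$. Since $d\ge e^L$, we also have $\sigma^2/k\to0$.

\medskip\noindent\textbf{Case 1: $\rho$ is bounded away from zero.}
Let $\theta$ attain the maximum defining $c_\infty$, and take $(\Lambda,s)$ from Lemma~\ref{lem:prior} with $J=1$. Use the mark $(\Lambda,\rho'\theta^2/\sigma^2,s)$, without masking. Its second coordinate is constant and $d=O(e^L)$, so $k\chi=O(e^{-\eta L})$. Moreover,
\[
\delta_0:=\frac{k\,\E[U_1s_1]}{2m}\sim\frac{d\rho'\theta^2}{2m\sigma^2\cosh\theta}=\frac{1-7\eta}{1+2\eta}\,c_\infty\Delta .
\]

\noindent\textbf{Case 2: $\rho\to0$.}
Take $(\Lambda,s)$ from Lemma~\ref{lem:prior} with $J=2$, and let $\beta=\rho'/(1+\rho')\sim\rho'$. Use the masked version of the mark $((1-\beta)\Lambda,\beta\Lambda,s)$. We have
\[
P_j((1-\beta)\Lambda)\,P_{j'}(\beta\Lambda)=P_{j+j'}(\Lambda)\binom{j+j'}{j'}\beta^{j'}(1-\beta)^j .
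\]
By Lemma~\ref{lem:mask}, only pairs with $j,j'\ge1$ contribute to $\chi$. For each total $i=j+j'\ge2$, their binomial factors sum to at most $i\beta$. Hence
\[
k\chi\le k\beta\sum_{i\ge2}i\,\frac{\E[sP_i(\Lambda)]^2}{\E[P_i(\Lambda)]}\le Cd\rho\,e^{-(1+\eta)L}=O(e^{-\eta L}).
\]
A stratum is active with probability $1/2$, so
\[
\delta_0:=\frac{k\,\E[U_1s_1]}{2m}=\frac{k\beta\,\E[s\Lambda]}{4m}\sim\frac{\pi d\rho'}{4m\sigma^2}=\frac{1-7\eta}{1+2\eta}\,c_0\Delta .
\]

\noindent\textbf{General conclusion.}
In both cases $U_i\le\rho'\Lambda_i$ for $i\ge1$, and
\[
\E\Big[\sum_{i=1}^k\Lambda_i\Big]\le\frac{Cd}L=\frac{Cn\Delta}\kappa=o(n),\qquad
\E\Big[\sum_{i=1}^kU_i\Big]\le Cm\Delta=o(m).
\]
With probability tending to one, the total trial intensity is thus at most $(1+2\eta)n$. On this event $w(0)\le2\le\kappa$ and $w(i)\le\rho'(1+2\eta)n/(2m)=\kappa$, so $P^+\in\mathcal P$.

The total target intensity, divided by $2m$, tends to $1$ in probability. The variance of $\sum_{i=1}^kU_is_i$, divided by its squared mean, is $O(1/k)$ in Case~1 and $O(\sigma^2/k)$ in Case~2. Therefore $\tau(P^+)/\delta_0\to1$ in probability. Lemma~\ref{lem:reduction} with $\delta=(1-\eta)\delta_0$ gives $\sqrt{R^*}\ge(1-\eta-o(1))\delta_0$.

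Thus $\liminf\sqrt{R^*}/\Delta$ is at least $c_\infty$ in Case~1 and at least $c_0$ in Case~2. With the upper bounds, this proves (i) and (ii). Every subsequence has a further subsequence that falls in one of the two cases, and $c_0>c_\infty$, which proves (iii). \qed

\section{Useful results about Poisson mixtures}\label{app:priors}

\subsection{From random strata to a lower bound}

A \emph{mark} is a random triple $(\Lambda,U,s)\in(0,\infty)\times[0,\infty)\times\{-1,1\}$. Its coordinates are the trial intensity, the target intensity and the treatment effect of a stratum. With the convention $0/0=0$, define
\[
G_{jj'}=\E[P_j(\Lambda)P_{j'}(U)],\qquad D_{jj'}=\E[sP_j(\Lambda)P_{j'}(U)],\qquad
\chi=\sum_{j\ge1,\,j'\ge0}\frac{D_{jj'}^2}{G_{jj'}}.
\]

Let $(\Lambda_i,U_i,s_i)$, $1\le i\le k\le d-1$, be iid copies of a mark. Add a stratum $0$ with zero outcomes and deterministic intensities $U_0=2m$ and $\Lambda_0\ge(1+\eta)n$, where $\eta>0$ is fixed. We define two random pairs of populations $P^+$ and $P^-$. In both, $\pR(i)$ is proportional to $\Lambda_i$ and $\pT(i)$ to $U_i$, for $0\le i\le k$. Under $P^\pm$, stratum $i\ge1$ has outcomes $Y^{(1)}=(1\pm s_i)/2$ and $Y^{(0)}=1-Y^{(1)}$. Thus
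\[
\tau(P^\pm)=\pm\frac{\sum_{i=1}^kU_is_i}{\sum_{i=0}^kU_i}.
\]

\begin{lemma}\label{lem:reduction}
Let $\delta>0$ be deterministic, and let $\mathcal E$ be the event that $P^+\in\mathcal P$ and $\tau(P^+)\ge\delta$. As $n,m\to\infty$,
\[
R^*\ge\delta^2\big\{1-\sqrt{2k\chi}-4\,\mathbb P(\mathcal E^c)-o(1)\big\}.
\]
\end{lemma}

\begin{proof}
Given the marks, draw a trial and a target sample from $P^\pm$, with independent Poisson sizes of means $\sum_{i=0}^k\Lambda_i$ and $\sum_{i=0}^kU_i$. Let $Q^\pm$ be the marginal law of these data. Given the marks, the stratum counts are independent $\Poi(\Lambda_i)$ and $\Poi(U_i)$ variables. The data can be generated, in the same way under both hypotheses, from these counts and from the effects of the strata present in the trial.

These summaries are independent across strata. For a stratum $i\ge1$, the probability of a trial count $j\ge1$, a target count $j'$ and an effect $\epsilon\in\{-1,1\}$ is $(G_{jj'}\pm\epsilon D_{jj'})/2$. The probabilities with $j=0$, and those of stratum $0$, are the same under both hypotheses. Since $(\sqrt a-\sqrt b)^2\le(a-b)^2/(a+b)$, the squared Hellinger distance for one stratum is at most $2\chi$. The squared Hellinger distance is subadditive over products and dominates the squared total variation distance. Hence $\mathrm{TV}(Q^+,Q^-)\le\sqrt{2k\chi}$.

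By Chebyshev's inequality, the two samples have sizes at least $n$ and $m$ with probability $1-o(1)$. Given an estimator, let $T$ be its value on the first $n$ and $m$ observations, clipped to $[-\delta,\delta]$. Set $T=0$ if a sample is too small. On $\mathcal E$, both $P^+$ and $P^-$ belong to $\mathcal P$, and if the samples are large enough the loss under $P^\pm$ is at least $(T\mp\delta)^2$. The worst-case risk is therefore at least
\[
\tfrac12\E_{Q^+}[(T-\delta)^2]+\tfrac12\E_{Q^-}[(T+\delta)^2]-4\delta^2\{\mathbb P(\mathcal E^c)+o(1)\}.
\]
As $(T-\delta)^2+(T+\delta)^2\ge2\delta^2$, the first two terms sum to at least $\delta^2\{1-\mathrm{TV}(Q^+,Q^-)\}$.
\end{proof}

The next construction adds strata that are absent from the target population and have opposite effects. It makes all strata missed by the target sample uninformative, which is how $m$ enters the logarithm.

\begin{lemma}[Masking]\label{lem:mask}
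Given a mark $(\Lambda,U,s)$, define its masked version as follows. With probability $1/2$, the stratum is \emph{active} and the mark is unchanged. Otherwise the mark is $(\Lambda,0,s')$, where $s'$ is a sign with conditional mean $-se^{-U}$. The masked mark satisfies
\[
\chi=\frac12\sum_{j\ge1,\,j'\ge1}\frac{D_{jj'}^2}{G_{jj'}},
\]
where $D_{jj'}$ and $G_{jj'}$ refer to the original mark.
\end{lemma}

\begin{proof}
After masking, $D_{j0}$ becomes $\frac12\E[sP_j(\Lambda)e^{-U}]-\frac12\E[se^{-U}P_j(\Lambda)]=0$. For $j'\ge1$, only active strata contribute, so $D_{jj'}$ and $G_{jj'}$ are both halved.
\end{proof}

\subsection{Two interpolation formulas}

\begin{lemma}\label{lem:interp}
Let $\theta>0$, and let $h$ be entire with $|h(z)|\le C_he^{|\im\sqrt z|}$ for some constant $C_h$. Then
\begin{align}
\sum_{i\in\mathbb Z}(-1)^i\,\frac{\theta\tanh\theta}{\theta^2+\pi^2i^2}\;h(\theta^2+\pi^2i^2)&=\frac{h(0)}{\cosh\theta},\label{eq:interp1}\\
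\sum_{i\ge1}(-1)^{i+1}\frac{4i^2}{\pi^2(i^2-\frac14)^2}\;h\big(\pi^2(i^2-\tfrac14)\big)&=\pi h'(0)+\frac2\pi h(0).\label{eq:interp2}
\end{align}
In each formula, the absolute values of the coefficients on the left sum to one.
\end{lemma}

\begin{proof}
Integrate the functions
\[
\frac{h(v^2+\theta^2)}{(v^2+\theta^2)\sin v}\qquad\text{and}\qquad\frac{v^2\,h(v^2-\pi^2/4)}{(v^2-\pi^2/4)^2\sin v}
\]
over the circles $|v|=(N+\frac12)\pi$, $N\ge1$. On these circles $|\sin v|\ge ce^{|\im v|}$. By \eqref{eq:sqrt}, both integrands are $O(N^{-2})$ as $N\to\infty$, so the residues of each sum to zero.

The first function has residue $(-1)^ih(\theta^2+\pi^2i^2)/(\theta^2+\pi^2i^2)$ at the real point $v=\pi i$, $i\in\mathbb Z$. It has residue $-h(0)/(2\theta\sinh\theta)$ at each root of $v^2+\theta^2$. This gives \eqref{eq:interp1}.

The second function is odd, so its residues at opposite points are equal, and it has no pole at $0$. For an integer $i\ge1$, its residue at $v=\pi i$ is $(-1)^ii^2h(\pi^2(i^2-\frac14))/\{\pi^2(i^2-\frac14)^2\}$. Its residue at $\pi/2$ is
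\[
\frac{d}{dv}\Big[\frac{v^2\,h(v^2-\pi^2/4)}{(v+\pi/2)^2\sin v}\Big]_{v=\pi/2}=\frac\pi4h'(0)+\frac{h(0)}{2\pi}.
\]
This gives \eqref{eq:interp2}. For the last claim, take $h(z)=\cos\sqrt{z-\theta^2}$ in \eqref{eq:interp1} and $h(z)=-\cos\sqrt{z+\pi^2/4}$ in \eqref{eq:interp2}.
\end{proof}

\subsection{Construction of the priors}

\begin{lemma}\label{lem:prior}
Fix $\eta\in(0,1/10)$, $\theta>0$ and $J\in\{1,2\}$. For every $\sigma\ge1$ there is a random pair $(\Lambda,s)\in(0,\infty)\times\{-1,1\}$ such that $\E[\Lambda]+\E[\Lambda^2]\le C/\sigma^2$ and
\begin{equation}\label{eq:match}
\sum_{j\ge J}j\,\frac{\E[sP_j(\Lambda)]^2}{\E[P_j(\Lambda)]}\le Ce^{-(1-6\eta)\sigma^2/4},
\end{equation}
where $C$ depends only on $\eta$ and $\theta$. In addition:
\begin{itemize}
\item if $J=1$, then $\Lambda\ge\theta^2/\sigma^2$, and $\E[s]\to1/\cosh\theta$ as $\sigma\to\infty$;
\item if $J=2$, then $\sigma^2\E[s\Lambda]\to\pi$ as $\sigma\to\infty$.
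\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Definition.}
Use \eqref{eq:interp1} if $J=1$ and \eqref{eq:interp2} if $J=2$. The left-hand side can be written $\E[\epsilon h(Z)]$, for a random node $Z$ and a sign $\epsilon$. Let $z_0>0$ be the smallest node, which is $\theta^2$ if $J=1$. Put $\psi(z)=\sinc^2(\eta\sqrt z)$.

With probability $\sigma^{-2}$, let $\Lambda$ be $z_0/\sigma^2$ plus an exponential variable of rate $\eta$, and let $s$ be an independent fair sign. Otherwise, draw $(Z,\epsilon)$ and accept it with probability $\psi(Z)e^{-\eta Z/\sigma^2}$. If it is accepted, set $(\Lambda,s)=(Z/\sigma^2,\epsilon)$. If not, set $\Lambda=z_0/\sigma^2$ and take an independent fair sign.

\medskip\noindent\textbf{Moments.}
The moment bound follows from $z\psi(z)\le\eta^{-2}$ and $\lambda e^{-\eta\lambda}\le1/\eta$. By dominated convergence,
\[
\E[s(\sigma^2\Lambda)^{J-1}]=(1-\sigma^{-2})\,\E\big[\epsilon Z^{J-1}\psi(Z)e^{-\eta Z/\sigma^2}\big]\longrightarrow\E[\epsilon Z^{J-1}\psi(Z)].
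\]
By Lemma~\ref{lem:interp}, the limit is $1/\cosh\theta$ if $J=1$ and $\pi$ if $J=2$.

\medskip\noindent\textbf{A Fourier bound.}
Let $k_j(u)=P_j(u^2)$ and $\hat k_j(t)=\int_{\mathbb R}k_j(u)e^{\mathrm itu}\,du$. For real $u$ and $y$,
\[
|k_j(u+\mathrm iy)|=e^{2y^2}P_j(u^2+y^2)=e^{2y^2}\sum_{i=0}^jP_{j-i}(y^2)P_i(u^2).
\]
Also $\int_{\mathbb R}P_i(u^2)\,du=\Gamma(i+\frac12)/i!\le\sqrt\pi$. Moving the line of integration to $\im u=t/4$ gives
\begin{equation}\label{eq:fourier}
|\hat k_j(t)|\le\sqrt\pi\,e^{-t^2/8}\qquad\text{for all }j\ge0\text{ and }t\in\mathbb R .
\end{equation}

\noindent\textbf{Proof of \eqref{eq:match}.}
Let $\sigma_1=\sigma/\sqrt{1+\eta}$, $t_0=(1-2\eta)\sigma_1$ and
\[
\phi(t)=\E\big[\epsilon\,\psi(Z)\cos(t\sqrt Z/\sigma_1)\big].
\]
We have $|\phi|\le1$. For $|t|\le t_0$, Lemma~\ref{lem:interp} applies to $h(z)=\psi(z)\cos(t\sqrt z/\sigma_1)$. On this interval $\phi$ therefore coincides with the polynomial
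\[
Q(t)=\frac1{\cosh\theta}\quad(J=1),\qquad
Q(t)=\frac2\pi-\frac{\pi\eta^2}3-\frac{\pi t^2}{2\sigma_1^2}\quad(J=2).
\]
Let $j\ge J$. Since $k_j$ vanishes to order $2j>\deg Q$ at the origin, $\int\hat k_j(t)Q(t)\,dt=0$. Fourier inversion and \eqref{eq:fourier} give
\[
\big|\E[\epsilon\,\psi(Z)P_j(Z/\sigma_1^2)]\big|
=\frac1{2\pi}\Big|\int_{|t|>t_0}\hat k_j(t)\{\phi(t)-Q(t)\}\,dt\Big|
\le C\int_{t_0}^\infty\frac{t^2}{t_0^2}\,e^{-t^2/8}\,dt\le Ce^{-t_0^2/8},
\]
where we used $t_0^2\ge(1-5\eta)\sigma^2\ge1/2$. Only accepted draws contribute to $\E[sP_j(\Lambda)]$, and $e^{-\eta\lambda}P_j(\lambda)=(1+\eta)^{-j}P_j((1+\eta)\lambda)$. Hence
\[
|\E[sP_j(\Lambda)]|\le C(1+\eta)^{-j}e^{-(1-5\eta)\sigma^2/8}.
\]
The exponential component of the prior, with $P_j(\lambda+\lambda')\ge e^{-\lambda'}P_j(\lambda)$, gives
\[
\E[P_j(\Lambda)]\ge\sigma^{-2}e^{-z_0}\,\eta\,(1+\eta)^{-j-1}.
\]
The sum in \eqref{eq:match} is thus at most $C\sigma^2e^{-(1-5\eta)\sigma^2/4}\sum_jj(1+\eta)^{-j}\le Ce^{-(1-6\eta)\sigma^2/4}$.
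\end{proof}

\end{document}
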